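# When Does Subagging Beat a Tree of the Same Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare a regression tree with $N$ splits to an average of trees with $N$ splits grown on subsamples. The trees are ordinary best-first CART trees, the regression function is a smooth function of one covariate with positive derivative, and the errors are Gaussian. The size $N$ may tend to infinity at any rate $o(n^{1/3}/\log^2 n)$. First, we prove that subagging eventually has the smaller integrated mean-squared error. Second, we determine how large the improvement is. (i) If the graph of a primitive of the regression function is an arc of a conic, subagging removes an explicit fraction of the error. For large ensembles this fraction oscillates between $0$ and $1/3$ each time the number of leaves doubles, whatever the noise level and the subsampling fraction. (ii) For every other analytic function with non-degenerate splits, the fraction tends to zero. (iii) If the differential equation of conics fails at every point and $N\ge n^{1/12}$, its exact order, on average over tree sizes, is $(N^3/n)^{1/9}$. In (i) and (iii) the improvement comes from disagreement about which cells to split. The smoothing of split points is of lower order.

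## 1 Introduction

A regression tree cuts the covariate space into cells and predicts by the mean response in each cell. In CART (Breiman et al., 1984), each cut removes as much squared error as possible. Bagging (Breiman, 1996) averages trees grown on resamples of the data, and subagging is the version that draws subsamples without replacement. The standard account of why the average does better is due to Bühlmann and Yu (2002). They showed that the split point of a stump fluctuates on the scale $n^{-1/3}$, and that averaging replaces the jump at that point by a gradual transition.

Revelas, Boldea and Werker (2024) compared the two methods by simulation, giving the single tree and every subtree exactly $N$ splits. They observed that subagging wins at every $N$, and by more when $N$ is large. They attributed this to variance reduction around the split points.

Their design contains a second source of randomness, which a stump does not have. Under a budget of $N$ splits the cells compete, and two subsamples may award the last splits to different cells. Their own example suggests that the competition is close. For $f(x)=x^2$ the first population split is at $0.64$. The two resulting cells have quite different lengths, yet their best splits remove almost the same error, $0.0074$ and $0.0079$. This raises two questions. *Does CART create ties between its own cells?* And *for which regression functions does subagging remove a non-vanishing share of the error of a tree of the same size?*

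We answer both questions for one covariate. Our range of sizes reaches, up to a logarithmic factor, the order $n^{1/3}$ at which approximation error and estimation error balance.

First, we show that *CART equalizes the gains of two sibling cells up to third order in their length*. The third-order term is Monge's differential expression for conics, applied to a primitive of $f$. Exact ties at all depths occur if and only if the graph of this primitive is a conic. This is so for $x$ and for $x/\sqrt{1+x^2}$, but not for $e^x$ or $\tanh x$.

Second, we determine the effect on subagging. We confirm that *subagging improves on the tree throughout our range of sizes*. Among analytic functions, however, *the relative improvement survives in the limit only in the conic case*. There it has an explicit form, which vanishes when the number of leaves is a power of two. In particular it is not monotone in $N$. Away from conics, we find the rate at which it tends to zero.

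**Related work.** The closest results concern stumps: Bühlmann and Yu (2002), and Banerjee and McKeague (2007), who corrected the limit law of the split point. Our analysis of a single split follows theirs. Klusowski (2019) studies the balance of CART splits. Scornet et al. (2015) and Klusowski and Tian (2024) prove consistency of growing trees and forests, and Xu et al. (2026) compare stopping rules for a single tree. These results do not determine the ratio of the ensemble's risk to that of a tree.

Genuer (2012) and Arlot and Genuer (2014) make such comparisons for partitions drawn independently of the data. Mei et al. (2026) expand the risk of population forests with midpoint splits, where the randomness lies in the choice of features. Su et al. (2026) give the factor by which subagging shrinks each Hoeffding component of a general learner, but applying it to a tree requires knowing those components. We know of no earlier limit for the risk ratio of subagged and single sample CART trees with a growing number of splits.

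**Organization.** Section 2 defines the estimators. Section 3 describes ties in the population tree, and Section 4 gives the results on subagging. Section 5 discusses their scope and Section 6 concludes. All proofs are in the appendix.

## 2 Trees and Subagging with a Given Number of Splits

We observe $n$ independent copies of $(X,Y)$, where $Y=f(X)+\varepsilon$.

**Assumption 1 (model).** $X$ is uniform on $[0,1]$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. The function $f$ belongs to $C^\infty[0,1]$, and $f'>0$ on $[0,1]$.

### 2.1 CART Criterion and the Population Tree

For a cell $C=(a_0,a_1]$, let $\mu(C)$ be the mean of $f$ on $C$, and let $e(C)=\int_C(f-\mu(C))^2$. A split at $s$ produces cells $C_L$ and $C_R$, and removes the error

$$\Delta_C(s)=e(C)-e(C_L)-e(C_R)=\frac{|C_L||C_R|}{|C|}\{\mu(C_R)-\mu(C_L)\}^2. \tag{1}$$

This is the form of the criterion in Proposition 1 of Revelas et al. (2024). We call $G(C)=\max_s\Delta_C(s)$ the *gain* of $C$, and write $s(C)$ for the maximizer.

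The population tree starts from $[0,1]$ and splits each cell $C$ at $s(C)$. Its nodes are binary words $v$, of depth $|v|$, with left child $v0$ and right child $v1$. We write $C_v$, $s_v$ and $G_v$ for the cell, split and gain at $v$.

**Assumption 2 (non-degenerate splits).** In each cell of the population tree, the criterion has a unique maximizer, at which its second derivative is negative.

This is the usual condition in the theory of stumps. Appendix A.1 shows that it restricts only finitely many cells, and that it holds whenever $f'''<4f'$.

### 2.2 Stopping Rule and Subagging

The sample criterion $\hat\Delta_C$ replaces the lengths and means in (1) by sample proportions and sample means. It is zero if one side is empty. Candidate splits lie midway between consecutive observations.

Trees are grown *best-first*: at each of $N$ steps, the leaf with the largest sample gain is split. Ties are broken in a fixed order. This is how we formalize Implementation 2 of Revelas et al. (2024). The same observations determine the splits and the leaf means.

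Let $T_0$ be the tree grown on the full sample. Let $\bar T$ be the average of $B\ge2$ trees $T_1,\dots,T_B$ grown on independently drawn subsamples of size $k$. We allow $B=\infty$, meaning the average over all subsamples. With $\|\cdot\|$ the norm of $L^2[0,1]$, the *relative improvement* is

$$\Gamma_n(N)=1-\frac{\mathbb E\|\bar T-f\|^2}{\mathbb E\|T_0-f\|^2}.$$

**Assumption 3 (sizes).** As $n\to\infty$, we have $k/n\to\rho\in(0,1)$, $N\to\infty$ and $N=o(n^{1/3}/\log^2n)$.

We put $\eta=Nn^{-1/3}$. This is the order of the fluctuation of one split point relative to the length of a leaf.

## 3 Ties between Cells

Define

$$Q=(f')^{-2/3},\qquad u(x)=\int_0^x f'(y)^{2/3}\,dy.$$

The scale $u$ is the optimal companding scale of quantization theory (Panter and Dite, 1951).

We call $f$ *conic* if $Q'''\equiv0$. The name comes from a classical fact of Monge and Halphen: the graph of a function $F$ with $F''>0$ is an arc of a conic exactly when $((F'')^{-2/3})'''=0$. Here $F'=f$. Examples are $x$, $\;x/\sqrt{1+x^2}$, $\;-(1+x)^{-1/2}$ and $-(1+x)^{-2}$. Conic functions always satisfy Assumption 2.

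**Proposition 1.** *Under Assumptions 1 and 2,*

$$\log\frac{G_{v1}}{G_{v0}}=-\frac{3}{640}\,\frac{Q'''(s_v)}{Q(s_v)}\,|C_v|^3+O(|C_v|^4). \tag{2}$$

*Moreover, $G_v$ depends only on the depth of $v$ if and only if $f$ is conic.*

When ties are not exact, we need to count near ties. Let

$$\mathcal N_j(y)=\sup_{g>0}\#\{v:\ |v|=j,\ |\log(G_v/g)|\le y\}.$$

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $Q'''\ne0$ almost everywhere, then $\mathcal N_j(y)=o(2^j)$ as $j\to\infty$ and $y\to0$.*

*(b) If $Q'''$ has no zero in $[0,1]$, then $\mathcal N_j(y)\le K(2^jy^{1/3}+1)$ for a constant $K$.*

The exponent has a simple origin. Each level doubles the number of cells and divides the new discrepancies by eight. Locally, the log-gains therefore resemble a Cantor set of dimension $1/3$.

## 4 Subagging Trees of the Same Size

We begin with the sign of the improvement.

**Theorem 1.** *Under Assumptions 1–3, $\Gamma_n(N)/\eta\to\infty$. In particular, subagging has strictly smaller integrated mean-squared error than the single tree for all large $n$.*

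Our main result determines whether the improvement persists.

**Theorem 2.** *Let Assumptions 1–3 hold, and write the number of leaves as $N+1=2^j(1+t)$ with $j$ an integer and $0\le t<1$.*

*(a) If $f$ is conic, then*

$$\Gamma_n(N)=\Big(1-\frac1B\Big)\frac{3t(1-t)}{4-3t}+o(1). \tag{3}$$

*(b) If $Q'''\neq0$ almost everywhere, then $\Gamma_n(N)\to0$.*

*If $f$ is analytic on $[0,1]$, exactly one of these cases applies.*

The fraction $3t(1-t)/(4-3t)$ vanishes at $t=0$ and attains its maximum, $1/3$, at $t=2/3$.

We outline the proof of (3). Every tree splits all nodes of depth below $j$, and a fraction $t$ of the tied nodes of depth $j$. The winners are determined by errors in the last few split points above them.

One might expect overlapping subsamples to choose correlated winners. But errors in split locations accumulate over the levels. At a typical deep node, the splits of two subtrees are much more than $n^{-1/3}$ apart, so the two subtrees place them using different observations. They therefore disagree on a fraction $2t(1-t)$ of the tied nodes, as independent trees would. This explains why $\rho$ does not appear in (3). It also shows that, to first order, *subagging with $B=\infty$ removes the entire integrated variance of a subtree*.

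Away from conics, only the cells whose gains are within relative distance about $\eta$ of the cutoff are in doubt. Proposition 2 bounds their proportion.

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose that $Q'''$ has no zero in $[0,1]$. Then $\Gamma_n(N)=O(\eta^{1/3}+1/N)$. If also $N\ge n^{1/12}$, there are constants $c,K>0$ such that, for large $n$,*

$$c\Big(\frac{N^3}{n}\Big)^{1/9}\le\frac1N\sum_{M=N}^{2N-1}\Gamma_n(M)\le K\Big(\frac{N^3}{n}\Big)^{1/9}.$$

Theorem 3 covers $e^x$ and $(x+a)^2$ for every $a>0$. By Lemma 6, the displacement of split points accounts for a relative squared distance of only $O(\eta\log^{4/3}n)=o(\eta^{1/3})$. The leading terms in Theorems 2(a) and 3 thus come from the choice of cells.

## 5 Scope of the Results

Decreasing functions are covered by changing the sign of $Y$. If $X$ has a smooth positive density and distribution function $F_X$, the results apply to $f\circ F_X^{-1}$, with errors integrated against the law of $X$. Indeed, the proofs need only that the covariates determine one candidate split between each pair of consecutive observations.

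We do not treat several covariates, non-Gaussian errors, or sizes of order $n^{1/3}$ and above. We also exclude zeros of $f'$, so $x^2$ on $[0,1]$ is not itself covered. Finally, (3) is a limit without a rate, and we do not claim that it is accurate for small trees.

## 6 Conclusion

Greedy splitting leaves neighbouring cells with almost equal gains. Under a budget of splits, the order in which these cells are split is unstable, and subagging averages over it. For analytic functions, this removes a fixed share of the error only in the conic case, and then only if the number of leaves is not close to a power of two. A comparison of trees and ensembles at equal size can therefore depend strongly on the size chosen.

## Appendix A. Proofs

The positive constants $c$ and $K$ may change from line to line and depend only on $f$, $\sigma$ and $\rho$. We write $a\asymp b$ if $c\le a/b\le K$, and $z\prec v$ if $z$ is a strict ancestor of $v$.

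### A.1 Proof of Proposition 1

Let $\ell=|C|$. The Hermite–Genocchi formula for the second divided difference of a primitive of $f$ gives

$$\Delta_C(s)=\tfrac14\ell(s-a_0)(a_1-s)A(s)^2,\qquad A(s)=\mathbb E f'(\lambda_0a_0+\lambda s+\lambda_1a_1),$$

where $(\lambda_0,\lambda,\lambda_1)$ is uniform on the simplex. Since $A\asymp1$, we have $G(C)\asymp\ell^3$, and both children of an optimal split have length at least $c\ell$. Population cells therefore shrink geometrically. If $f'''<4f'$, then $(\log\Delta_C)''\le-8/\ell^2+2A''/A<0$, which gives Assumption 2.

Let $\phi=u^{-1}$, so that $\phi'=Q\circ\phi$, and define

$$V=(\tfrac12QQ''-\tfrac14Q'^2)\circ\phi,\qquad\text{so that}\qquad V'=(\tfrac12Q^2Q''')\circ\phi.$$

We describe a cell by the midpoint $m$ and the length $L$ of its image under $u$.

The function $g(x)=\int_{a_0}^x(\mu(C)-f)$ vanishes at both ends of $C$ and satisfies $-g''=f'$. Hence $e(C)=\int g'^2=\int gf'$. Liouville's substitution $\psi=(g\circ\phi)/\sqrt{\phi'}$ turns these identities into

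$$-\psi''-V\psi=1,\qquad\psi(m\pm L/2)=0,\qquad e(C)=\int\psi. \tag{4}$$

The homogeneous problem corresponds to $g''=0$, so it has only the zero solution on every cell.

Extend $V$ smoothly to $\mathbb R$, and write $O^*(L^i)$ for $L^i$ times a smooth function. Rescale (4) to $[-\frac12,\frac12]$, where the potential becomes $L^2V(m+Ly)$. For small $L$, the Neumann series around $\psi_0(y)=(\frac14-y^2)/2$ gives

$$e=L^3\!\int\!\psi_0+L^5\!\int\! V(m+Ly)\psi_0(y)^2\,dy+O^*(L^7)=\frac{L^3}{12}+\frac{V(m)L^5}{120}+O^*(L^7). \tag{5}$$

Split the cell in proportions $p=\frac12+\theta$ and $q=\frac12-\theta$ on the $u$ scale. The children have midpoints $m-Lq/2$ and $m+Lp/2$. By (1) and (5),

$$\frac{\Delta}{L^3}=\frac{pq}{4}+\frac{V(m)L^2}{24}pq(1-pq)+\frac{V'(m)L^3}{240}pq(p^4-q^4)+O^*(L^4).$$

For small $L$, the second derivative in $\theta$ is at most $-1/4$. The implicit function theorem gives the maximizer and the maximum:

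$$\theta(m,L)=\frac{V'(m)L^3}{480}+O^*(L^4),\qquad G=\frac{L^3}{16}\Big(1+\frac{V(m)L^2}{8}+O^*(L^4)\Big). \tag{6}$$

In particular, $L_v=2^{-|v|}u(1)\prod_{z\prec v}(1\pm2\theta_z)\asymp2^{-|v|}$ and $G_v\asymp8^{-|v|}$.

Applying (6) to a node and to its children yields

$$\log\frac{G_{v1}}{G_{v0}}=\Big(-\frac1{40}+\frac1{64}\Big)V'(m_v)L_v^3+O(L_v^4).$$

The first term comes from $3\log(L_{v1}/L_{v0})$ and the second from $VL^2/8$. Since $L_v=|C_v|/Q(s_v)+O(|C_v|^2)$, this is (2).

If all siblings tie, (2) gives $Q'''(s_v)=O(|C_v|)$. Split points of deep nodes are dense, so $Q'''\equiv0$.

Conversely, suppose that $Q'''\equiv0$. Then $V$ is constant and $e$ depends only on $L$. Solving (4) for $V=0$, $V=-a^2$ and $V=a^2$ gives, respectively,

$$e'(L)=L^2/4,\qquad e'(L)=a^{-2}\tanh^2(aL/2),\qquad e'(L)=a^{-2}\tan^2(aL/2).$$

In the last case $aL<\pi$, because the homogeneous problem has no non-zero solution on any subinterval. Thus $e''>0$ in all three cases. Every cell has a unique, non-degenerate optimal split at its $u$-midpoint. All cells of a given depth have the same $L$, and hence the same gain. ∎

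We record a consequence for later use. A subinterval of $[0,1]$ is *near* $C_v$ if its endpoints are within $\epsilon_0|C_v|$ of those of $C_v$.

**Lemma 1.** *For small enough $\epsilon_0$, the following hold uniformly over $v$ and over cells $C$ near $C_v$. The maximizer $s(C)$ is unique, and*

$$\Delta_C(s)\le G(C)-c|C|(s-s(C))^2.$$

*As functions of $(m,L)$, the offset $L\theta$ has gradient $O(L^3)$, and $\log(G/L^3)$ and $\log(e/L^3)$ have gradients $O(L)$.*

*Proof.* For small cells, use (5), (6) and the concavity in $\theta$. For the finitely many other nodes, use Assumption 2, continuity and the implicit function theorem. ∎

### A.2 Proof of Proposition 2

Let $v$ and $w$ have depth $j$ and last common ancestor $z$, with $v$ on the left. By (6), a step from a node $y$ to a child changes $\log L$ by

$$-\log2\pm V'(m_y)L_y^3/240+O(L_y^4),$$

with the plus sign for the left child. If $y$ is $i$ levels below $z$, then $V'(m_y)L_y^3=8^{-i}\{V'(m_z)L_z^3+O(L_z^4)\}$. In particular $\log(L_w/L_v)=O(L_z^3)$, and so $V(m_w)L_w^2-V(m_v)L_v^2=O(L_z4^{-j})$. Summing along the two paths gives

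$$\log\frac{G_w}{G_v}=-L_z^3\Big\{\frac{\vartheta}{40}V'(m_z)+O(2^{-|z|}+4^{|z|-j})\Big\},\qquad\vartheta\in[\tfrac67,\tfrac87]. \tag{7}$$

Fix $\epsilon>0$ and then a large integer $i_0$. Call a node of depth $i_0$ *good* if $|V'|\ge\epsilon$ on its cell.

Consider the descendants of one good node that are counted in $\mathcal N_j(y)$ for a given $g$. If there are at least two, let $z$ be their last common ancestor. By (7), either $|z|>j-i_0$ or $c\epsilon8^{-|z|}\le2y$. Their number is at most $2^{j-|z|}$, and hence at most

$$2^{i_0}+K2^j(y/\epsilon)^{1/3}.$$

In case (b), all nodes of depth $i_0$ are good when $\epsilon$ is small, and the bound follows. In case (a), the other cells lie in $\{|V'|\le2\epsilon\}$ when $i_0$ is large. They have at most $K2^j\,\mathrm{Leb}\{|V'|\le2\epsilon\}$ descendants of depth $j$, and this measure tends to zero with $\epsilon$. ∎

### A.3 Lemmas on Sample Trees

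Let $S_0=\{1,\dots,n\}$, and let $S_1,S_2$ be the first two subsamples. For $b=0,1,2$, let $P_b$ be the empirical measure of the covariates in $S_b$. Put

$$W_b(I)=\frac1{|S_b|}\sum_{i\in S_b}\varepsilon_i1\{X_i\in I\},\qquad r=\Big(\frac{\log n}{n}\Big)^{1/3},\qquad\omega(x)=r^{3/2}|x|^{1/2}+r^3.$$

We call $S_1\cap S_2$, $S_1\setminus S_2$ and $S_2\setminus S_1$ the three *classes*. Let $\Omega$ be the event on which:

1. $\big||S_1\cap S_2|-k^2/n\big|\le n^{2/3}$;
2. for every interval $I$, the empirical measure of $I$ in each $S_b$ and in each class is within $K\omega(|I|)$ of $|I|$;
3. $|W_b(I)|\le Kr^{3/2}P_b(I)^{1/2}$ for every $b$ and every interval $I$.

For large $K$, we have $\mathbb P(\Omega^c)=O(n^{-10})$. This follows from Hoeffding's inequality for item 1, Bernstein's inequality on a grid of mesh $1/n$ for item 2, and a Gaussian union bound over runs of consecutive observations for item 3. Every tree is bounded by $\|f\|_\infty+\max_i|\varepsilon_i|$, so $\Omega^c$ contributes $O(n^{-4})$ to the expected squared norms below.

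Let $j=\lfloor\log_2(N+1)\rfloor$. Choose a constant $j_0$ such that $G_v>4G_w$ whenever $|w|\ge|v|+j_0$. Set

$$J=j+j_0+1,\qquad\mathcal V=\{v:\ j-j_0\le|v|\le J\}.$$

Assumption 3 gives

$$NJr=O(\eta\log^{4/3}n)=o(\eta^{1/3}),\qquad(Nr)^{3/2}=o(\eta),\qquad r^2\sqrt{Nr}=o(n^{-2/3}). \tag{8}$$

#### A.3.1 A single split

**Lemma 2.** *On $\Omega$, the following hold uniformly over $b$ and over cells $C$ near some $C_v$ with $|v|\le J$. Write $\ell=|C|$ and $s_0=s(C)$.*

*(a) The sample gain is $G(C)\{1+O((r/\ell)^{3/2})\}$.*

*(b) Every maximizer of $\hat\Delta_C$ is within $K_1r$ of $s_0$, for a constant $K_1$.*

*(c) For $|x|\le K_1r$,*

$$\hat\Delta_C(s_0+x)-\hat\Delta_C(s_0)=-2d\{w(x)+\kappa x^2+o(n^{-2/3})\}.$$

*Here $w(x)$ is the signed increment of $W_b$ from $s_0$ to $s_0+x$. The numbers $d>0$ and $\kappa\ge c$ depend only on $C$, and $\kappa=f'(s_0)/4+O(\ell)$.*

*Proof.* On $\Omega$, integration by parts shows that the normalized sum of $Y_i-f(s_0)$ over an interval $I$ is within $K\omega(|I|)$ of $\int_I(f-f(s_0))$.

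Suppose that the shorter side of a split has length $h$. If $h$ exceeds a large multiple of $r^3$, then the relative errors of both proportions and the absolute errors of both means are $O((r^3/h)^{1/2})$. Otherwise both criteria are $O(r^3)$, by item 3. In either case,

$$|\hat\Delta_C(s)^{1/2}-\Delta_C(s)^{1/2}|\le Kr^{3/2}.$$

This proves (a). With Lemma 1, it also places every maximizer within $o(\ell)$ of $s_0$.

Let $p,q$ be the sample proportions on the left and right of $s_0$ in $C$, and let $\alpha,\beta$ be the corresponding means of $Y_i-f(s_0)$. Let $\pi$ and $\gamma$ be the signed proportion and the signed normalized sum of $Y_i-f(s_0)$ between $s_0$ and $s_0+x$. Expanding squares gives the exact identity

$$\hat\Delta_C(s_0+x)-\hat\Delta_C(s_0)=-2(\beta-\alpha)\gamma+(\beta^2-\alpha^2)\pi+\frac{(\gamma-\alpha\pi)^2}{p+\pi}+\frac{(\gamma-\beta\pi)^2}{q-\pi}. \tag{9}$$

The same identity holds for the population criterion, with $\pi=x$ and $\gamma=f'(s_0)x^2/2+O(|x|^3)$. There, stationarity forces $\beta=-\alpha=d/2$, where $d\asymp\ell$ is the difference of the two means. The coefficient of $x^2$ is $-2d\kappa$, where

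$$\kappa=\frac{f'(s_0)}2-\frac d8\Big(\frac1{s_0-a_0}+\frac1{a_1-s_0}\Big)$$

is the constant of Banerjee and McKeague (2007). Lemma 1 gives $\kappa\ge c$, and (6) gives $\kappa=f'(s_0)/4+O(\ell)$.

Put $\chi=r^{3/2}\ell^{-1/2}$, and suppose that $r\le|x|=o(\ell)$. The sampling errors in $\alpha,\beta$ are $O(\chi)$, as are the relative errors in the denominators. The errors in $\pi,\gamma$ are $O(\omega(x))$. Since $\chi|x|\le\omega(x)\le2x^2$, each term of (9) is within $K\ell\omega(x)$ of its population value. By Lemma 1, (9) is at most $-c\ell x^2+K\ell\omega(x)$. This is negative for $|x|>K_1r$, which proves (b).

For $|x|\le K_1r$, we have $\pi=x+O(r^2)$ and $\gamma=w(x)+f'(s_0)x^2/2+O(r^3)=O(r^2)$. Substituting in (9) gives $-2d\{w(x)+\kappa x^2+O(r^2\sqrt{r/\ell})\}$. Now use (8). ∎

#### A.3.2 Joint law of the split errors

For $|v|\le J$, let $I_v$ be the window of radius $c_1/N$ around $s_v$. Take $c_1$ so small that these windows are disjoint, and that moving the endpoints of $C_v$ within their windows leaves a cell near $C_v$.

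Define the *confined tree* on $S_b$ by splitting each node $v$ at the best candidate in $I_v$, or at $s_v$ if there is none. Write $\hat C_v^b$, $\hat s_v^b$ and $\hat G_v^b$ for its cells, splits and sample gains. We call $s(\hat C_v^b)$ the *target* at $v$. With $\tau=(16\sigma^2/k)^{1/3}$, define

$$Z_v^b=\frac{u(\hat s_v^b)-u(s(\hat C_v^b))}{\tau},\qquad H_v=\frac{u(s(\hat C_v^2))-u(s(\hat C_v^1))}{\tau}.$$

Let $D_v^b$ be the larger endpoint error of $\hat C_v^b$ on the $u$ scale. Since $u(s(C))=m+L\theta$, Lemma 1 bounds the error of the target by $(1+K8^{-|v|})D_v^b$. These factors have a finite product, so

$$D_v^b\le K\tau\sum_{z\prec v}|Z_z^b|. \tag{10}$$

On $\Omega$, induction with Lemma 2(b) places each unrestricted sample split within $KJr=o(1/N)$ of $s_v$, and hence in $I_v$. So on $\Omega$ the confined tree agrees with unrestricted CART at all nodes of depth at most $J$, and $\tau|Z_v^b|\le Kr$.

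Let $\mathcal F_v$ be generated by the covariates, the subsamples, the errors outside $I_v$, and the sum of the errors inside $I_v$ in each class. Consider a node that is neither $v$ nor a descendant of $v$. Each side of any candidate split there contains all of $I_v$ or none of it. By induction, its confined splits for $b=1,2$ are $\mathcal F_v$-measurable. In particular, so are both targets at $v$.

Let $\mathbb W_1,\mathbb W_2$ be two-sided standard Brownian motions with correlation $\rho$. Let $\nu_h$ be the law of

$$\Big(\arg\min_y\{\mathbb W_1(y)+y^2\},\ \arg\min_y\{\mathbb W_2(h+y)+y^2\}\Big).$$

The minimizers are almost surely unique. Each has Chernoff's distribution, which is symmetric and has a density and all moments (Groeneboom, 1989). Let $\nu_{\pm\infty}$ be the product of the two marginals.

We use the argmax theorem of Kim and Pollard (1990, Theorem 2.7). Suppose that processes converge weakly, uniformly on compact sets, to a continuous process that tends to $+\infty$ at infinity and has a unique minimizer. Then every tight sequence of $o_P(1)$-approximate minimizers converges in law to that minimizer. Applied to the sum of the two objectives above, this shows that $h\mapsto\nu_h$ is weakly continuous on $[-\infty,\infty]$.

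**Lemma 3.** *(a) $\mathbb E(Z_v^b)^2\le K$ for $b=0,1,2$ and $|v|\le J$.*

*(b) Along any sequence of nodes with $J\ge|v|\to\infty$, and for bounded continuous $\varphi$,*

$$\mathbb E[\varphi(Z_v^1,Z_v^2)\mid\mathcal F_v]-\int\varphi\,d\nu_{H_v}\to0\quad\text{in probability}.$$

*(c) $\inf_h\nu_h(O)>0$ for each non-empty open set $O\subset\mathbb R^2$.*

*Proof.* Work on the $\mathcal F_v$-measurable event where items 1 and 2 hold and both targets are within $KJr$ of $s_v$. This event contains $\Omega$.

In each class, replace the mean of the errors in $I_v$ by an independent copy of that mean. Gaussian residuals are independent of their mean, so the modified errors are independent $\mathcal N(0,\sigma^2)$ variables given $\mathcal F_v$.

Each class has order $n/N$ observations in $I_v$. Outside an event of probability $O(n^{-10})$, the modification changes each error by $O(r^{3/2}N^{1/2})$. It then changes $w(x)$ by $O(r^2\sqrt{Nr})=o(n^{-2/3})$ for $|x|\le K_1r$.

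In Lemma 2(c), substitute $x=\tau f'(s_v)^{-2/3}y$ and divide the braces by $\frac14\tau^2f'(s_v)^{-1/3}$. Outside an exceptional event of probability $O(n^{-10})$, the rescaled split $\hat y_b$ minimizes

$$\tilde W_b(y)+\tilde\kappa_by^2$$

up to $o(1)$, over an interval that grows to $\mathbb R$. Also $Z_v^b=(1+o(1))\hat y_b$. Here $\tilde\kappa_b\ge c$, and $\tilde\kappa_b\to1$ if $|v|\to\infty$. Given $\mathcal F_v$, the process $\tilde W_b$ is centered Gaussian with independent increments. By item 2, its variance at $y$ is $|y|+o(1)$.

If $2^i<|\hat y_b|\le2^{i+1}$ with $i\ge0$, then $|\tilde W_b|$ exceeds $c4^i$ somewhere in $[-2^{i+1},2^{i+1}]$. Kolmogorov's inequality bounds this probability by $K8^{-i}$. Since $|Z_v^b|\le Kn^{1/3}$ always, (a) follows. For $b=0$, use the same argument with $S_0$ as the only class.

For (b), Markov's inequality lets us restrict to conditioning values for which the exceptional event has conditional probability at most $1/n$. Take any sequence of such values with $H_v\to h\in[-\infty,\infty]$. By items 1 and 2, the covariance of the increments of $\tilde W_1$ and $\tilde W_2$ over bounded intervals $I$ and $I'$ tends to $\rho|I\cap(I'+h)|$. This is zero if $h$ is infinite.

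Each process is a Brownian motion under a time change that converges locally uniformly. The pair therefore converges to the processes defining $\nu_h$, up to additive constants. The argmax theorem, compactness of $[-\infty,\infty]$ and continuity of $\nu_h$ give (b).

For (c), recall that $\rho<1$. By the Cameron–Martin theorem, adding any two smooth compactly supported functions to $\mathbb W_1$ and $\mathbb W_2$ gives an equivalent law of the increments. Adding deep, narrow wells puts the minimizers in $O$ with positive probability. Thus $\nu_h(O)>0$ for every $h$, including $\pm\infty$. This function of $h$ is lower semicontinuous on a compact set, so its infimum is positive. ∎

Since (b) holds along every sequence of nodes, it also holds for nodes drawn independently of the data.

#### A.3.3 Sample gains

Let $v[i]$ be the ancestor $i$ levels above $v$. Let $\epsilon_i(v)$ be $+1$ or $-1$ according as the path to $v$ turns left or right at $v[i]$. Define

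$$A_v^b=\sum_{i=1}^{|v|}2^{1-i}\epsilon_i(v)Z_{v[i]}^b.$$

**Lemma 4.** *On $\Omega$, both $\log(\hat G_v^b/G_v)$ and $\log(e(\hat C_v^b)/e(C_v))$ are $O(Nr)$, uniformly for $|v|\le J$. For $v\in\mathcal V$, each has the form*

$$\frac{3\tau}{L_v}(A_v^b+R_v^b),\qquad\max_{v\in\mathcal V}\mathbb E[1_\Omega(R_v^b)^2]\to0. \tag{11}$$

*In particular, for $v\in\mathcal V$ their second moments on $\Omega$ are $O(\eta^2)$.*

*Proof.* Let $\Lambda_v$ be the error in the $u$-length of $\hat C_v^b$. By Lemma 1, its values at the two children are $\Lambda_v/2\pm\tau Z_v^b+O(8^{-|v|}D_v^b)$. Iterating and using (10),

$$\Lambda_v=\tau A_v^b+O\Big(2^{-|v|}\tau\sum_{z\prec v}|Z_z^b|\Big).$$

This is $O(r)$ on $\Omega$. By Lemmas 1 and 2(a), each of the two logarithms equals

$$3\Lambda_v/L_v+O\big(L_vD_v^b+(r/L_v)^{3/2}\big).$$

The claims follow from (8), (10), Lemma 3(a) and $J2^{-j}\to0$. ∎

#### A.3.4 Two subtrees drift apart

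**Lemma 5.** *Let $v$ be uniform among the nodes of depth $j'$, independently of the data, where $J\ge j'\to\infty$. Then $|H_v|\to\infty$ in probability.*

*Proof.* Associate to each node $z$ the dyadic interval that its word encodes. On that interval, linearly interpolate the differences between the endpoints of $u(\hat C_z^2)$ and $u(\hat C_z^1)$, divided by $\tau$.

By Lemma 1, (10) and Lemma 3(a), the value of this function at the midpoint is $H_z+o_P(1)$ when $|z|\to\infty$. Passing to the children therefore adds $Z_z^2-Z_z^1+o_P(1)$ times a tent function of height one.

Fix an integer $l$, condition on the last $l$ digits of $v$, and put $z_i=v[l-i]$. Then

$$H_v=M_0+\sum_{i=0}^{l-1}a_i(Z_{z_i}^2-Z_{z_i}^1)+o_P(1). \tag{12}$$

Here $M_0$ is determined by the cells at $z_0$, and $a_i\in[0,1]$ is the value of the tent of $z_i$ at the midpoint of $v$. We have $a_i\ge1/2$ whenever the two digits following $z_i$ differ. Hence $\Theta=\sum_i a_i^2\to\infty$ in probability as $l\to\infty$.

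For fixed $l$, take a subsequential weak limit of $M_0$ and the triples $(H_{z_i},Z_{z_i}^1,Z_{z_i}^2)$, allowing infinite values for $M_0$ and $H_{z_i}$. By Lemma 3(b), in the limit the $i$th pair has conditional law $\nu_{H_{z_i}}$ given $H_{z_i}$ and all earlier variables.

If $M_0$ is infinite, so is the limit of $H_v$. Otherwise, given $M_0$, the partial sums $M_0,\dots,M_l$ in (12) form a martingale. By Lemma 3(c), its increments have conditional variances in $[c_2a_i^2,K_2a_i^2]$ for constants $c_2,K_2>0$. Their conditional third absolute moments are at most $Ka_i^2$.

Such martingales spread out; see Gurel-Gurevich et al. (2014) and Armstrong and Zeitouni (2016) for results of this kind. We include a short supersolution argument. Put

$$\zeta=\frac{c_2}{2K_2},\qquad\Phi(x,s)=s^{-\zeta}\exp\Big(-\frac{x^2}{2K_2s}\Big).$$

Differentiation gives $\frac y2\Phi_{xx}\le\Phi_s$ for all $y\in[c_2,K_2]$. It also gives $|\Phi_{xxx}|+|\Phi_{ss}|\le Ks^{-\zeta-3/2}$ for $s\ge1$. Fix $s\ge1$ and let $s_i=s+\sum_{i'\ge i}a_{i'}^2$. Taylor's formula yields

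$$\mathbb E\,\Phi(M_{i+1},s_{i+1})\le\mathbb E\,\Phi(M_i,s_i)+Ka_i^2s_{i+1}^{-\zeta-3/2}.$$

The last terms sum to at most $Ks^{-\zeta-1/2}$. Therefore, for every $x>0$,

$$\mathbb P(|M_l|\le x)\le e^{x^2/(2K_2s)}\Big\{\Big(\frac{s}{s+\Theta}\Big)^{\zeta}+\frac K{\sqrt s}\Big\}.$$

This bounds $\limsup_n\mathbb P(|H_v|\le x)$ given the digits. Average over the digits, let $l\to\infty$, and then let $s\to\infty$. ∎

#### A.3.5 From gains to risks

Rank the nodes of depth at most $J$ by decreasing sample gain. Work on $\Omega$, and let $N\le M\le2N$. By Lemma 4 and the choice of $j_0$, the first $M$ nodes include all nodes of depth at most $j-j_0$ and none of depth $J$. In $\mathcal V$, a parent has $8+o(1)$ times the gain of its child. The set of the first $M$ nodes is thus closed under taking parents.

While best-first growth has split only part of this set, one of its members is a leaf and outranks every leaf outside it. Hence the tree with $M$ splits splits exactly these $M$ nodes.

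For $M=N$, call this set $\mathcal T_b$. Let $\mathcal T$ be the corresponding set for the population gains, and put $\mathcal T_b=\mathcal T$ off $\Omega$. Define

$$g=\min_{v\in\mathcal T}G_v,\qquad E_N=e([0,1])-\sum_{v\in\mathcal T}G_v,\qquad\mathcal D=\mathcal T_1\triangle\mathcal T_2.$$

All leaves lie in $\mathcal V$, so $g\asymp N^{-3}$ and $E_N\asymp N^{-2}$.

**Lemma 6.** *We have*

$$\Gamma_n(N)=\Big(1-\frac1B\Big)\frac{\mathbb E\|T_1-T_2\|^2}{2E_N}+O(\eta), \tag{13}$$

$$\big(\mathbb E\|T_1-T_2\|^2\big)^{1/2}=\Big(\mathbb E\sum_{v\in\mathcal D}G_v\Big)^{1/2}+O\Big(\frac{\sqrt{NJr}}{N}\Big), \tag{14}$$

$$\mathbb E|\mathcal D|\le K\sum_{v\in\mathcal V}\min\Big\{1,\frac{\eta}{|\log(G_v/g)|}\Big\}. \tag{15}$$

*Proof.* Fix $b$. For $v\in\mathcal V$, put $x_v=|G_v-g|/g$ and $y_v=1_\Omega|\hat G_v^b-G_v|/g$. Lemma 4 gives $\mathbb Ey_v^2\le K\eta^2$. The sets $\mathcal T$ and $\mathcal T_b$ have equal size, and on $\Omega$ the latter maximizes the total sample gain. Hence

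$$\sum_{\mathcal T\triangle\mathcal T_b}x_v=\frac1g\Big(\sum_{\mathcal T}G_v-\sum_{\mathcal T_b}G_v\Big)\le\sum_{\mathcal T\triangle\mathcal T_b}y_v. \tag{16}$$

On $\Omega$, we have $\|T_b-f\|^2=\sum_{\text{leaves}}e(\hat C_v^b)+O(Nr^3)$, where the last term accounts for the errors in the leaf means. By Lemma 4, replacing $\hat C_v^b$ by $C_v$ changes the expectation by $O(\eta N^{-2})$. By (16), so does replacing the leaves of $\mathcal T_b$ by those of $\mathcal T$. Thus $\mathbb E\|T_b-f\|^2=E_N(1+O(\eta))$ for $b=0,1,2$. Exchangeability gives

$$\mathbb E\|\bar T-f\|^2=\mathbb E\|T_1-f\|^2-\tfrac12(1-1/B)\,\mathbb E\|T_1-T_2\|^2,$$

and (13) follows.

Let $\Pi_b$ be the step function that equals $\mu(C_v)$ on $C_v$ for each leaf $v$ of $\mathcal T_b$. Splitting a node $v$ adds to such a function a Haar term of squared norm $G_v$. These terms are orthogonal, so $\|\Pi_1-\Pi_2\|^2=\sum_{\mathcal D}G_v$.

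On $\Omega$, we have $|T_b-\Pi_b|\le KJr$ on $\hat C_v^b\cap C_v$ for each leaf $v$. The remaining set has measure $O(NJr)$, and there $|T_b-\Pi_b|\le K/N$. Hence $\|T_b-\Pi_b\|^2=O(N^{-2}\cdot NJr)$. The triangle inequality gives (14).

Finally, (16) implies

$$\eta\,|\mathcal T\triangle\mathcal T_b|\le\sum_{v\in\mathcal V}(\eta+y_v-x_v)_+.$$

Use $(a-x)_+\le\min(a,a^2/x)$ and take expectations. Since $x_v\asymp|\log(G_v/g)|$ on $\mathcal V$, this proves (15). ∎

### A.4 Proof of Theorem 1

On $\Omega$, both subtrees split every node $v$ of depth $j-j_0$. Between $\hat s_v^1$ and $\hat s_v^2$, one subtree uses the leaf immediately to the left of its split, and the other uses the leaf immediately to the right. These leaves have length at least $c/N$, and both splits are within $o(1/N)$ of $s_v$. Since $f'\ge c$ and the leaf means have error $o(1/N)$, the two predictions differ by at least $c/N$.

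The intervals between the splits are disjoint. For a uniform node $v$ of this depth, we obtain

$$\mathbb E\|T_1-T_2\|^2\ge cN^{-2}\cdot N\tau\;\mathbb E\big[1_\Omega|H_v+Z_v^2-Z_v^1|\big].$$

The last expectation tends to infinity by Lemmas 3(a) and 5. Since $N\tau\asymp\eta$, (13) completes the proof. ∎

### A.5 Proof of Theorem 2

For (b), split the sum in (15) at $|\log(G_v/g)|=\sqrt\eta$. The set $\mathcal V$ has a bounded number of levels, so Proposition 2(a) gives $\mathbb E|\mathcal D|=o(N)$. Now apply (13) and (14).

For (a), we may pass to a subsequence along which $t$ converges. All nodes of depth $j$ have the same $u$-length and the same gain $G^{(j)}$. By (5) and (6), each has error $(4/3+o(1))G^{(j)}$, and gains at adjacent depths in $\mathcal V$ differ by a factor $8+o(1)$.

Thus, on $\Omega$, the set $\mathcal T_b$ consists of all nodes of depth below $j$ and the $t2^j$ nodes of depth $j$ with the largest values of $A_v^b+R_v^b$. Also

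$$E_N=2^jG^{(j)}\{4/3-t+o(1)\}.$$

By (13) and (14), it remains to prove that

$$2^{-j}\mathbb E|\mathcal D|=2t(1-t)+o(1). \tag{17}$$

This is immediate if $t\to0$ or $t\to1$, so suppose that $t\to t_*\in(0,1)$.

Let $A=\sum_{i\ge1}2^{1-i}Z_i$, where the $Z_i$ are independent with Chernoff's distribution, and let $A'$ be an independent copy. The law of $A$ is continuous and has full support. Choose $q$ with $\mathbb P(A>q)=t_*$.

Let $v,w$ be independent uniform nodes of depth $j$. For fixed $l$, their $2l$ nearest ancestors, $l$ for each, are distinct with probability tending to one. Apply Lemma 3(b) to these ancestors in order of depth. The marginals of $\nu_h$ do not depend on $h$, so for fixed $b$ their split errors are asymptotically independent. Lemma 3(a) controls the tails of the series, and symmetry removes the signs. Hence

$$(A_v^b+R_v^b,\ A_w^b+R_w^b)\Rightarrow(A,A').$$

Computing first and second moments shows that the empirical distribution function of these scores over depth $j$ converges in probability to that of $A$. The cutoff for membership of $\mathcal T_b$ therefore converges in probability to $q$.

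Next, each $v[i]$ is uniform on its level, so Lemma 5 gives $|H_{v[i]}|\to\infty$ for fixed $i$. The measures $\nu_{\pm\infty}$ are products. Lemma 3(b) and the same truncation now give

$$(A_v^1+R_v^1,\ A_v^2+R_v^2)\Rightarrow(A,A').$$

Consequently $\mathbb P(v\in\mathcal D)\to2t_*(1-t_*)$, which is (17).

If $f$ is analytic, so is $Q'''$. It then either vanishes identically or has finitely many zeros. ∎

The same argument gives $\mathbb P(v\in\mathcal T_1)=t+o(1)$ uniformly over nodes of depth $j$. By orthogonality of the Haar terms, the integrated variance of $\Pi_1$, and hence of $T_1$, is $2^jG^{(j)}\{t(1-t)+o(1)\}$. This justifies the remark on variance after Theorem 2.

### A.6 Proof of Theorem 3

*Upper bound.* Decompose the sum in (15) into dyadic ranges. Proposition 2(b) gives

$$\mathbb E|\mathcal D|\le K\sum_{i\ge0}2^{-i}\{N(2^i\eta)^{1/3}+1\}\le K(N\eta^{1/3}+1).$$

By (8), (13) and (14), $\Gamma_n(N)=O(\eta^{1/3}+1/N)$. These estimates are uniform over sizes $M\in[N,2N]$. Since $N\ge n^{1/12}$ is equivalent to $N\eta^{1/3}\ge1$, the upper bound on the average follows.

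*Lower bound.* Write $\mathcal D(M)$ for $\mathcal D$ at size $M$. By (8), (13) and (14), it suffices to show that

$$\sum_{M=N}^{2N-1}\mathbb E|\mathcal D(M)|\ge cN^2\eta^{1/3}. \tag{18}$$

Choose $i\ge1$ with $N\eta^{1/3}<2^i\le2N\eta^{1/3}$. Consider the pairs of distinct nodes $v,w$ of equal depth such that $v[i]=w[i]$ and the population rank of $v$ lies between $5N/4$ and $7N/4$. There are at least $cN^2\eta^{1/3}$ such pairs. By (7) and its proof, each satisfies $\log(G_v/G_w)=O(\eta)$ and $L_v/L_w=1+O(\eta)$. On $\Omega$, Lemma 4 and Proposition 2 place the sample ranks of both nodes within $o(N)$ of the population rank of $v$, and so in $(N,2N)$.

We claim that the two subtrees order each such pair differently with probability at least $c$. Let $z$ be the parent of $v$. Along any sequence of pairs, (11) gives

$$\frac{L_v}{3\tau}\log\frac{\hat G_v^b}{\hat G_w^b}=aZ_z^b+U^b+o_P(1),\qquad b=1,2.$$

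Here $|a|=2$ if the nodes are siblings, and $|a|=1$ otherwise. The variables $U^b$ involve neither $z$ nor its descendants, so they are $\mathcal F_z$-measurable. They are bounded in $L^2$.

Choose a constant $x$ such that $\max_b|U^b|\le x$ with probability at least $1/2$. By Lemma 3(b) and (c), the event $\{aZ_z^1>x+1,\ aZ_z^2<-x-1\}$ has conditional probability at least $c-o_P(1)$. This proves the claim.

It remains to pass from discordant pairs to ranks, by a version of the inequality of Diaconis and Graham (1977). For a node $v$ occurring in our pairs, let $\delta_v$ be the absolute difference of its two sample ranks. If $v$ and $w$ are ordered differently, their ranks in the first subtree differ by at most $2\max(\delta_v,\delta_w)$. Charge the pair to a member with the larger $\delta$. Each $v$ receives at most $4\delta_v$ charges, so

$$\mathbb E\Big[1_\Omega\sum_v\delta_v\Big]\ge cN^2\eta^{1/3}.$$

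On $\Omega$, such a node belongs to $\mathcal D(M)$ for exactly $\delta_v$ values of $M$ in $[N,2N-1]$. This proves (18). ∎
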